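# Neyman-Pearson Classification with Arbitrary Scores below the Order-Statistic Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Neyman-Pearson (NP) classifier must keep its type I error under a level $\alpha$ with high probability. Order statistics achieve this for any score, but they need about $1/\alpha$ class 0 observations. We determine how much of this requirement remains when the class 0 features are independent with unknown marginals, while the score and the class 1 distribution may involve arbitrary interactions. If no single feature changes the score by more than a factor $B$, estimating the threshold from $m$ observations costs an excess type II error of order $\sqrt{B\log_B(1/\alpha)/m}$. This holds in every dimension, needs no margin or detection condition, and is optimal. For scores without such a bound, we identify the quantity that decides, at each distribution, which thresholds can be certified, and we match every valid threshold rule up to logarithmic factors in the sample size. The method extends to Bayesian networks with a known graph. The main tool is a dimension-free Bernstein inequality for the product of the empirical marginals.

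## 1 Introduction

In screening and monitoring, the acceptable error rate for one class is often far smaller than the reciprocal of the number of examples from that class. We first fix notation for this problem. The feature vector $X=(X_1,\dots,X_d)$ has law $Q$ in class 0 and law $P$ in class 1, and $Q(f)$ stands for $\int f\,dQ$. A classifier is a function $\phi$ with values in $[0,1]$, giving the probability of predicting class 1. Its type I and type II errors are $R_0(\phi)=Q(\phi)$ and $R_1(\phi)=1-P(\phi)$. The NP oracle $\phi^*$ minimizes $R_1$ subject to $R_0\le\alpha$, and it thresholds the density ratio $r=dP/dQ$.

### 1.1 NP oracle inequalities and their sample size requirement

Learning under a type I error constraint was studied by Cannon et al. (2002) and Scott and Nowak (2005). Rigollet and Tong (2011) proposed that a learned classifier $\hat\phi$ should satisfy two **NP oracle inequalities** with probability at least $1-\delta$:

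- (I) $R_0(\hat\phi)\le\alpha$;
- (II) $R_1(\hat\phi)-R_1(\phi^*)$ tends to zero at an explicit rate.

Tong (2013) obtained them for plug-in classifiers in low dimension. Zhao, Feng, Wang and Tong (2016) obtained them for high-dimensional Naive Bayes models. They fit a score $\hat r$ and threshold it at an order statistic of $m\ge4/(\alpha\delta)$ held-out class 0 scores. Under a margin assumption and a detection condition, this step contributes a term of order $m^{-1/4}$, at best, to their bound (II). The umbrella algorithm of Tong, Feng and Li (2018) selects the best order statistic, and needs $m\ge\log\delta/\log(1-\alpha)$.

No method that is valid for all class 0 laws avoids the factor $1/\alpha$. For $m\ge2$, apply (I) to the law $(1-1/m)Q+P/m$, whose $m$-fold product dominates $Q^{\otimes m}/4$. It follows that, under $Q$, the power $P(\hat\phi)$ is at most $m\alpha$ with probability at least $1-4\delta$.

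### 1.2 Model-based thresholds

Existing remedies model the distribution of the score. Tong, Xia, Wang and Feng (2020) and Wang, Xia, Bao and Tong (2021) use linear scores in Gaussian models. Gruffaz, Fawad and Nevalainen (2026) use extreme value theory.

Zhao et al. (2016) assume independent features, but they use this only to build the score. Their discussion stresses the value of one threshold method for every $\hat r$, and asks for better adapted threshold estimates. This suggests our question: *what can independence alone do for the threshold of an arbitrary score?*

### 1.3 Recombination approaches

With independent features, one can form $m^d$ class 0 vectors by taking each feature from any of the $m$ observations. The average over these vectors is a multi-sample U-statistic, also called a product-form estimator (Kuntz, Crucinio and Johansen, 2022). It is unbiased, but it need not be accurate for a rare event, since the event may be driven by feature values that were never observed. General concentration inequalities for polynomials and U-statistics (Kim and Vu, 2000; Giné, Latała and Zinn, 2000) have constants that grow rapidly with the degree, which here is $d$.

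We draw instead on hypercontractivity for *global* functions, meaning functions whose mean cannot be raised much by fixing a few coordinates. This theory is due to Keevash, Lifshitz, Long and Minzer (2024). Keller, Lifshitz and Marcus (2023) made it sharp when the permitted gain $\lambda$ per coordinate is a constant. Our problem requires $\lambda$ almost as large as $m$, so we need the exact order of dependence on $\lambda$.

### 1.4 Contribution

1. We prove a relative-error Bernstein inequality for recombination in which $1/\alpha$ is replaced by $\lambda\log_\lambda(1/\alpha)$. It does not depend on the dimension, and its order is optimal (Theorem 2.1).
2. For scores with bounded sensitivity to each feature, we prove both NP oracle inequalities with only logarithmic dependence on $1/\alpha$ (Theorem 2.2). The cost of the threshold has a matching lower bound (Theorem 3.1).
3. For general scores, we characterize the attainable thresholds at every product law, up to logarithmic factors in the sample size (Theorems 2.3 and 3.2).
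4. We extend the method to class 0 laws that follow a known Bayesian network (Corollary 2.1).

Section 2 presents the procedures and their guarantees, Section 3 the lower bounds, and Section 4 the limitations. Proofs are in the Appendix.

## 2 Methods

We first define the envelope of a classifier and show that it governs the accuracy of recombination. We then turn it into threshold estimates.

### 2.1 Notations and definitions

Each feature takes values in a standard Borel space, so a feature may itself be a block of dependent variables. Throughout, $\alpha,\delta\in(0,1)$. The following assumption is in force except in Section 2.5.

**Assumption 1.** The class 0 law is a product $Q=Q_1\otimes\cdots\otimes Q_d$. We observe $V_1,\dots,V_m$ i.i.d. from $Q$. The real-valued score $\hat r$ is fixed, or is fitted on other data on which we condition.

The *recombined law* is
$$\hat Q=\bigotimes_{j=1}^d\Big(\frac1m\sum_{i=1}^m\delta_{V_{ij}}\Big).$$
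For $S\subset\{1,\dots,d\}$ and $x=(x_j)_{j\in S}$, let $f_{S\to x}$ be the function $f$ with the features in $S$ *pinned* at the values $x$. These values need not lie in the support of $Q$.

**Definition 2.1 (envelope).** For $\lambda\ge2$, the envelope of a classifier $f$ at price $\lambda$ is
$$Q^{[\lambda]}(f)=\sup_{S,x}\ \lambda^{-|S|}\,Q(f_{S\to x}).$$
The empirical envelope $\hat Q^{[\lambda]}(f)$ is defined in the same way from $\hat Q$.

The envelope is the type I error that an adversary can reach if forcing any one feature costs a factor $\lambda$. Taking $S=\emptyset$ shows that it is at least $Q(f)$. It equals $Q(f)$ for every $f$ if the features are discrete and each value has probability at least $1/\lambda$. Directly from the definition,
$$Q^{[\lambda]}(f_{S\to x})\le\lambda^{|S|}Q^{[\lambda]}(f).\tag{2.1}$$

Sample sizes will be measured in units of
$$N(\lambda,\gamma)=\lambda\max\{1,\log_\lambda(1/\gamma)\}.$$
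For example, $N(\alpha^{-1/k},\alpha)=k\alpha^{-1/k}$ for $k\ge1$. Note that $N(2\lambda,\gamma)\le2N(\lambda,\gamma)$.

Let $E_j$ integrate out feature $j$ under $Q_j$. The Hoeffding components of $f$ are $f^U=\prod_{j\in U}(I-E_j)\prod_{j\notin U}E_jf$. With $T_\rho=\prod_j\{\rho I+(1-\rho)E_j\}$, the noise stability of $f$ is
$$\mathrm{Stab}_\rho(f)=Q(f\,T_\rho f)=\sum_U\rho^{|U|}Q(|f^U|^2).$$

### 2.2 Accuracy of recombination

The second moment of $\hat Q(f)$ is $\mathrm{Stab}_{1/m}(f)$, so we start with noise stability.

**Proposition 2.1.** *Let $0\le f\le1$, $\lambda\ge2$ and $Q^{[\lambda]}(f)\le\gamma$, where $\gamma\in(0,1]$. For $0<\rho\le1/(24\lambda)$,*
$$\mathrm{Stab}_\rho(f)\le\gamma^2\exp\{24\rho N(\lambda,\gamma)\}.$$

**Theorem 2.1 (Bernstein inequality for recombination).** *Let $f,\lambda,\gamma$ be as in Proposition 2.1, and write $N=N(\lambda,\gamma)$. For $2\le p\le m/(1400N)$,*
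$$\mathbb E|\hat Q(f)-Q(f)|^p\le2\gamma^p\,(180\,pN/m)^{p/2}.\tag{2.2}$$
*For every $m$ and every $\varepsilon\in(0,1]$,*
$$\mathbb P\{|\hat Q(f)-Q(f)|\ge\varepsilon\gamma\}\le8\exp\Big(-\frac{m\varepsilon^2}{1400N}\Big).\tag{2.3}$$

At $\lambda=1/\gamma$ the hypothesis reduces to $Q(f)\le\gamma$, and (2.3) has the usual exponent, of order $m\gamma\varepsilon^2$. At constant $\lambda$, the factor $1/\gamma$ becomes $\log(1/\gamma)$.

**Remark 2.1.** Let $f$ be the product of $k$ independent Bernoulli$(1/\lambda)$ features. Its envelope is $\gamma=\lambda^{-k}$, and
$$\operatorname{var}\hat Q(f)=\gamma^2\big[\{1+(\lambda-1)/m\}^k-1\big]\ge\gamma^2N/(2m).$$
Thus $N$ has the right order in both arguments.

For $1\le\ell\le N/\lambda$, taking $\rho=\ell/(24N)$ in Proposition 2.1 gives
$$\sum_{|U|=\ell}Q(|f^U|^2)\le\gamma^2(24eN/\ell)^\ell,$$
whereas the example has at least $\gamma^2\{N/(2\ell)\}^\ell$ on the left. For fixed $\lambda$, this is the level-$\ell$ inequality of Keller, Lifshitz and Marcus (2023). The versions of it known to us carry a higher power of $\lambda$ in place of $\lambda/\log\lambda$.

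The hypothesis of Theorem 2.1 involves the unknown $Q$. Type I error control does not need it, because a pinning that maximizes the envelope satisfies it automatically. This gives part (a) below.

**Proposition 2.2.** *Let $\lambda\ge2$, $\varepsilon\in(0,1/2)$ and $L\ge1$, and suppose*
$$m\ge5600\,N(\lambda,\alpha)\{\varepsilon^{-2}\log(16/\delta)+\log L\}.\tag{2.4}$$

*(a) For any classifier $f$ with $Q(f)\ge\alpha$, the event $\hat Q^{[4\lambda]}(f)\le(1-\varepsilon)\alpha$ has (outer) probability at most $\delta/2$.*

*(b) For each integer $s\ge0$, let $\mathcal H_s$ be a fixed set of at most $L^s$ classifiers, each satisfying $Q^{[\lambda]}(h)\le\lambda^s(1-2\varepsilon)\alpha$. With probability at least $1-\delta/2$,*
$$\hat Q(h)\le(4\lambda)^s(1-\varepsilon)\alpha\quad\text{for all }s\ge0\text{ and }h\in\mathcal H_s.$$

### 2.3 Threshold estimate for balanced scores

**Definition 2.2 (balanced score).** For $B\ge2$, a positive score $\hat r$ is *$B$-balanced* if $\hat r(x)\le B\hat r(x')$ whenever $x$ and $x'$ differ in one feature.

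This is a property of the fitted score alone. A Naive Bayes score whose marginal density estimates lie in $[c_1,c_2]$ is balanced with $B=\max\{2,(c_2/c_1)^2\}$. Interactions of any order are also allowed.

To break ties, let $W$ be uniform on $[1-1/m,1+1/m]$, and put $\phi_t(x)=\mathbb P\{\hat r(x)W>t\}$ for $t>0$.

**Definition 2.3 (recombination procedure).**

- *Step 1.* Set $\varepsilon_0=\{5600\,N(B,\alpha)\log(32/\delta)/m\}^{1/2}$. For $i\ge0$, set $\varepsilon_i=2^i\varepsilon_0$ and $\lambda_i=2^iB$.
- *Step 2.* For every $i$ with $\varepsilon_i\le1/4$, compute
$$\hat C_i=\inf\big\{t>0:\ \hat Q(\phi_{t/B^s})\le(4\lambda_i)^s(1-\varepsilon_i)\alpha\ \text{ for all integers }s\ge0\big\}.$$
- *Step 3.* Output $\hat\phi=\phi_{\hat C}$, where $\hat C=\min_i\hat C_i$. If $\varepsilon_0>1/4$, output $\hat\phi=0$.

The procedure has no tuning parameter. It uses the data only through the distribution of the score under $\hat Q$.

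**Theorem 2.2 (NP oracle inequalities).** *Let $\hat r$ be $B$-balanced, and let $P$ be any law with a density $r$ relative to $Q$. For all $m,d,\alpha,\delta$, with probability at least $1-\delta$,*
$$\begin{aligned}
\text{(I)}\quad&R_0(\hat\phi)\le\alpha,\\
\text{(II)}\quad&R_1(\hat\phi)-R_1(\phi^*)\le1300\sqrt{\frac{N(B,\alpha)\log(32/\delta)}{m}}+\Big\|\frac{\hat r}{Q(\hat r)}-r\Big\|_{L^1(Q)}.
\end{aligned}$$

The first term in (II) is the cost of the threshold, and the second is the error of the score. Compared with Proposition 2.4 of Zhao et al. (2016), the theorem needs no margin assumption and no detection condition. The oracle threshold does not enter the bound, and $m$ need only be large relative to $\log(1/\alpha)$ when $B$ and $\delta$ are fixed. If $\|\log\hat r-\log r\|_\infty\le\eta$, which is the kind of bound they prove for their screened Naive Bayes score, then the second term is at most $e^{2\eta}-1$.

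### 2.4 Threshold estimate for general scores

We now let a single feature have an arbitrarily large effect on the score. We ask only that finitely many pinnings matter.

**Assumption 2.** For each $j$ there is a set $\mathcal Z_j$ of at most $K$ values with the following property. For every value $x_j$, some $z\in\mathcal Z_j$ satisfies $\hat r_{\{j\}\to x_j}\le\hat r_{\{j\}\to z}$ everywhere.

This holds for every score on finite alphabets, and for ensembles of trees with axis-parallel splits. It holds with $K=1$ for any nondecreasing function of per-feature scores that attain their maxima.

Write $\psi_t=1\{\hat r>t\}$, and define
$$C^{[\lambda]}_a(Q)=\inf\{t:Q^{[\lambda]}(\psi_t)\le a\},\qquad\hat C=C^{[4\lambda]}_{(1-\varepsilon)\alpha}(\hat Q).\tag{2.5}$$

**Theorem 2.3.** *Let $\lambda\ge2$ and $\varepsilon\in(0,1/2)$. Suppose that Assumption 2 holds, and that (2.4) holds with $L=dK$. With probability at least $1-\delta$,*
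$$R_0(\psi_{\hat C})\le\alpha\qquad\text{and}\qquad\hat C\le C^{[\lambda]}_{(1-2\varepsilon)\alpha}(Q).$$

The second inequality says that, for every $P$, the classifier is at least as powerful as any $\psi_t$ whose envelope is at most $(1-2\varepsilon)\alpha$. Section 3.2 shows that a restriction on the envelope is unavoidable.

### 2.5 Dependent class 0 features

Let the features take values in $\{1,\dots,K\}$, and let $Q$ factorize along a known directed acyclic graph. Markov chains and tree-augmented Naive Bayes models are examples. A *row* is a pair $(j,u)$, where $u$ is a configuration of the parents of feature $j$. Let $d'$ be the number of rows.

Take independent variables $\xi_{j,u}\sim Q(X_j\in\cdot\mid X_{\mathrm{pa}(j)}=u)$. The recursion $x_j=\xi_{j,x_{\mathrm{pa}(j)}}$ defines a known map $\Phi$ with $\Phi(\xi)\sim Q$.

For each row $(j,u)$, list in order the values of feature $j$ in the observations whose parents equal $u$. Let $m'$ be the right side of (2.4) with $L=d'K$, rounded up. If some list has fewer than $m'$ entries, output the classifier $0$. Otherwise treat the first $m'$ entries of the lists as $m'$ copies of $\xi$, and apply (2.5) to the score $\hat r\circ\Phi$.

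**Corollary 2.1.** *For every score, every $m$ and every law $Q$ that factorizes along the graph, this classifier satisfies (I) with probability at least $1-\delta$. Suppose also that each joint configuration of a feature and its parents has probability at least $1/\lambda$, and that $m\ge2\lambda m'$. Then, with probability at least $1-2\delta$, both (I) and*
$$\hat C\le\inf\{t:Q(\psi_t)\le(1-2\varepsilon)\alpha\}$$
*hold.*

## 3 Investigation of optimality

Call a procedure *valid at level $a$* if, under every product class 0 law, its type I error is at most $a$ with probability at least $1-\delta$. We compare our classifiers with valid procedures, first in the worst case and then at each distribution.

### 3.1 The rate for balanced scores

**Theorem 3.1.** *Let $B\ge16$, let $k\ge1$ be an integer, and let $\varepsilon\in(0,1/8]$ and $\delta\in(0,1/4)$. There exist a product law $Q$ on $\{0,1\}^{2k}$, a law $P$ with a $B$-balanced density ratio $r$, and a level $\alpha\in[B^{-k},(8/B)^k]$ with the following property. If a procedure is valid at level $\alpha$, and under $Q$ its excess type II error is at most $\varepsilon$ with probability at least $1-\delta$, then*
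$$m\ge\frac{N(B,\alpha)\log\{1/(4\delta)\}}{256\,\varepsilon^2}.$$

The procedure may be given $r$ exactly, and it may output any classifier. Hence, over the class of balanced scores, the first term in Theorem 2.2 has the optimal order in $m$, $B$, $\alpha$ and $\delta$ simultaneously.

### 3.2 The envelope at each distribution

**Theorem 3.2.** *Fix a score. Let $\tilde C$ be a threshold rule based on $m_0\ge2$ observations such that $\psi_{\tilde C}$ is valid at level $a$. Put $k_0=\max\{1,\log_{m_0}(1/a)\}$ and $\lambda=m_0k_0$. Under every product law $Q$,*
$$\mathbb P\{\tilde C<C_a^{[\lambda]}(Q)\}\le4\delta.$$
*Consequently, suppose that Assumption 2 holds, $a=(1-2\varepsilon)\alpha$, and*
$$m\ge5600\,m_0k_0^2\{\varepsilon^{-2}\log(16/\delta)+\log(dK)\}.$$
*Then the threshold (2.5) with this $\lambda$ is valid at level $\alpha$, and $\mathbb P(\hat C\le\tilde C)\ge1-5\delta$ under every product law.*

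The competitor may be designed for one particular $Q$. Up to logarithmic factors in the sample size and a small relative change of level, $m$ observations therefore certify exactly the thresholds whose envelope at price $m$ is at most $\alpha$.

## 4 Discussion

Under independence, the sample size needed for type I error control depends on how many features share the evidence against class 0. If none contributes more than a factor $\alpha^{-1/k}$, the requirement $1/\alpha$ falls to $k\alpha^{-1/k}$, whatever the form of the classifier.

There are three limitations. First, the type I guarantee relies on the class 0 model. Section 1.1 shows that some model is necessary, but we do not know whether comparable bounds hold when the graph is unknown. Second, the constants are explicit but far too large for small samples. Third, we have not minimized computation. Plain simulation from $\hat Q$ needs at least of order $1/\alpha$ score evaluations, and (2.5) also searches over pinnings of up to $\log_\lambda(1/\alpha)$ features.

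## Appendix A. Technical Lemmas and Proofs

Define the derivative
$$D_{S,x}h=\Big\{\prod_{j\in S}(I-E_j)h\Big\}_{S\to x},$$
a function of the features outside $S$. Write $\mathbb E_x$ for integration over $x\sim\bigotimes_{j\in S}Q_j$. Derivatives, Hoeffding components and $\mathrm{Stab}_\rho$ also make sense for bounded $h$ with values in a separable real Hilbert space, with $|\cdot|$ denoting the norm.

The Hoeffding components of $D_{S,x}h$ are the functions $(h^U)_{S\to x}$ with $U\supset S$. This gives two identities, the first by the binomial theorem:
$$\sum_Sb^{|S|}\,\mathbb E_x\mathrm{Stab}_\rho(D_{S,x}h)=\mathrm{Stab}_{\rho+b}(h),\tag{A.1}$$
$$\mathrm{Stab}_\rho(h)=\mathrm{Stab}_\rho(E_dh)+\rho\,\mathbb E_y\mathrm{Stab}_\rho(D_{\{d\},y}h).\tag{A.2}$$

**Lemma A.1.** *Let $Y_1,\dots,Y_n$ be i.i.d., bounded and centered in a Hilbert space $H$, and let $v\in H$. For $p\ge2$ and $c>0$, put $\kappa=\frac{p(p-1)}2(1+p/c)^{p-2}$. Then*
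$$\mathbb E\Big|v+\sum_{i=1}^nY_i\Big|^p\le\big\{|v|^2+n(p-1)e^c\,\mathbb E|Y_1|^2\big\}^{p/2}+n\kappa\,\mathbb E|Y_1|^p.$$

*Proof.* The second derivative of $s\mapsto|v+sy|^p$ is at most $p(p-1)|v+sy|^{p-2}|y|^2$. By Taylor's formula,
$$|v+y|^p\le|v|^p+p|v|^{p-2}\langle v,y\rangle+\tfrac{p(p-1)}2(|v|+|y|)^{p-2}|y|^2.$$
Considering separately the cases $|y|\le c|v|/p$ and $|y|>c|v|/p$ gives
$$(|v|+|y|)^{p-2}\le e^c|v|^{p-2}+(1+p/c)^{p-2}|y|^{p-2}.$$
Put $y=Y_1$ and take expectations. The case $n=1$ follows from the inequality $A^{p/2}+\frac p2A^{p/2-1}A'\le(A+A')^{p/2}$ for $A,A'\ge0$.

For $n>1$, apply this case to $Y_n$, conditionally on the other variables. The first term of the resulting bound is the $p$th power of the norm of
$$\Big(v+\sum_{i<n}Y_i,\ \{(p-1)e^c\,\mathbb E|Y_1|^2\}^{1/2}\Big)\in H\oplus\mathbb R.$$
Induction on $n$, applied in $H\oplus\mathbb R$, gives the claim. ∎

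The next lemma is an $n$-observation version of the derivative form of hypercontractivity in Keevash et al. (2024) and Keller, Lifshitz and Marcus (2023). The latter authors tensorize a one-variable comparison through a Gaussian encoding. We follow their plan, with a Hilbert space in place of the Gaussian variables.

For $V_1,\dots,V_n$ i.i.d. from $Q$ and $0<\theta\le1/n$, let $M(h)$ be the integral of $h$ against
$$\bigotimes_j\Big\{Q_j+\theta\sum_{i=1}^n(\delta_{V_{ij}}-Q_j)\Big\}.$$
The choice $(n,\theta)=(m,1/m)$ gives $M(h)=\hat Q(h)$. The choice $(n,\theta)=(1,\rho)$ gives $M(h)=T_\rho h(V_1)$.

**Lemma A.2.** *Let $p\ge2$ and $c>0$, and put $\sigma=n(p-1)e^c\theta^2$ and $\beta=n\kappa\theta^p$. For bounded Hilbert-valued $h$,*
$$\mathbb E|M(h)|^p\le\sum_S\beta^{|S|}\,\mathbb E_x\big\{\mathrm{Stab}_\sigma(D_{S,x}h)^{p/2}\big\}.\tag{A.3}$$
*Suppose moreover that, for some $\bar\lambda,\Gamma>0$, we have $\mathrm{Stab}_\sigma(D_{S,x}h)\le\bar\lambda^{2|S|}\Gamma^2$ for all $S\ne\emptyset$ and all $x$. Then*
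$$\mathbb E|M(h)|^p\le\mathrm{Stab}_\sigma(h)^{p/2}+\Gamma^{p-2}\{\mathrm{Stab}_{\sigma+b}(h)-\mathrm{Stab}_\sigma(h)\},\tag{A.4}$$
*where $b=np\theta^2(2u)^{p-2}$ and $u=(1+p/c)\theta\bar\lambda$.*

*Proof.* We prove (A.3) by induction on $d$, for all Hilbert spaces at once. The case $d=0$ is trivial. Let $M'$ be the same operator on the first $d-1$ features, and put $g_y=D_{\{d\},y}h$. Then
$$M(h)=M'(E_dh)+\theta\sum_{i=1}^nM'(g_{V_{id}}).$$
Given the first $d-1$ features of the sample, the summands are i.i.d. and centered. Lemma A.1 bounds the conditional $p$th moment by
$$\big\{|M'(E_dh)|^2+\sigma\,\mathbb E_y|M'(g_y)|^2\big\}^{p/2}+\beta\,\mathbb E_y|M'(g_y)|^p.$$

The first term equals $|M'(\tilde h)|^p$, where $\tilde h=(E_dh,\ y\mapsto\sqrt\sigma g_y)$ takes values in $H\oplus L^2(Q_d;H)$. By (A.2), $\mathrm{Stab}_\sigma(D_{S,x}\tilde h)=\mathrm{Stab}_\sigma(D_{S,x}h)$ whenever $d\notin S$. The induction hypothesis for $\tilde h$ thus yields the terms of (A.3) with $d\notin S$. The induction hypothesis for $g_y$ yields those with $d\in S$.

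For (A.4), note that $\beta\bar\lambda^{p-2}=n\theta^2\frac{p(p-1)}2u^{p-2}\le b$, because $2p\le2^p$. Hence each term of (A.3) with $S\neq\emptyset$ is at most $\Gamma^{p-2}b^{|S|}\mathbb E_x\mathrm{Stab}_\sigma(D_{S,x}h)$. Sum these bounds using (A.1). ∎

**Proof of Proposition 2.1.** Put $\bar\lambda=\lambda+1\le3\lambda/2$ and $N=N(\lambda,\gamma)$. We prove the stronger statement
$$\mathrm{Stab}_\rho(D_{S,x}f)\le\bar\lambda^{2|S|}\gamma^2e^{24\rho N}\quad\text{for all }S,x.\tag{A.5}$$

Expanding $\prod_{j\in S}(I-E_j)$ writes $D_{S,x}f$ as a signed sum over $U\subset S$ of $f$ pinned on $U$ and integrated over $S\setminus U$. Therefore, with norms taken under $Q$,
$$\|D_{S,x}f\|_1\le\sum_{U\subset S}\lambda^{|U|}\gamma=\bar\lambda^{|S|}\gamma,\qquad\|D_{S,x}f\|_\infty\le2^{|S|}\le\bar\lambda^{|S|}.\tag{A.6}$$
Define
$$\Gamma^2=\sup_{S,x}\bar\lambda^{-2|S|}\,\mathrm{Stab}_\rho(D_{S,x}f).$$
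This is finite by (A.6), and we may assume that it is positive.

We use Lemma A.2 with
$$n=1,\qquad\theta=\rho,\qquad c=\tfrac12\log\bar\lambda,\qquad p=\frac{\log\bar\lambda}{8\rho\bar\lambda}.$$
Since $\rho\bar\lambda\le1/16$ and $\bar\lambda\ge3$, we have $p\ge2$ and $u=\rho\bar\lambda+1/4\le1/2$. It follows that
$$\sigma+b\le p\rho^2\big(\sqrt{\bar\lambda}+1\big)\le\rho\,\frac{\log\bar\lambda}{4\sqrt{\bar\lambda}}\le\rho.$$

Fix $h=D_{S,x}f$, and put $\Gamma_S=\bar\lambda^{|S|}\Gamma$. Derivatives of $h$ are derivatives of $f$, and noise stability is nondecreasing in its parameter. So (A.4) applies to $h$ with $\Gamma_S$ in place of $\Gamma$. Since also $\mathrm{Stab}_\sigma(h)\le\mathrm{Stab}_{\sigma+b}(h)\le\Gamma_S^2$, it gives
$$\|T_\rho h\|_p^p\le\Gamma_S^{p-2}\,\mathrm{Stab}_{\sigma+b}(h)\le\Gamma_S^p.$$
By Hölder's inequality and (A.6),
$$\mathrm{Stab}_\rho(h)\le\|h\|_1^{1-1/p}\,\|h\|_\infty^{1/p}\,\|T_\rho h\|_p\le\bar\lambda^{2|S|}\gamma^{1-1/p}\,\Gamma.$$
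Taking the supremum over $S$ and $x$ gives $\Gamma^2\le\gamma^{1-1/p}\Gamma$. Thus
$$\Gamma\le\gamma\exp\{8\rho\bar\lambda\log(1/\gamma)/\log\bar\lambda\}\le\gamma e^{12\rho N},$$
which is (A.5). ∎

**Proof of Theorem 2.1.** Put $\rho_0=1/(24N)$, $\bar\lambda=\lambda+1$, $\Gamma^2=e\gamma^2$ and $h=f-Q(f)$. Since $N\ge\lambda$, (A.5) applies at $\rho_0$. It gives $\mathrm{Stab}_{\rho_0}(D_{S,x}h)\le\bar\lambda^{2|S|}\Gamma^2$ for all $S$ and $x$.

Use Lemma A.2 with $n=m$, $\theta=1/m$ and $c=1$. Let
$$w=\frac{ep}{m\rho_0}=\frac{24epN}{m}\le\frac12.$$
Then $\sigma\le w\rho_0$, and $2u=2(1+p)\bar\lambda/m\le4.5\,pN/m\le\sqrt w$. Hence
$$b\le(p/m)\,w^{(p-2)/2}=\rho_0w^{p/2}/e.$$
In particular, $\sigma\le\rho_0/2$ and $\sigma+b\le\rho_0$.

The function $\rho\mapsto\mathrm{Stab}_\rho(h)$ is convex, vanishes at $0$, and is at most $\Gamma^2$ at $\rho_0$. Consequently
$$\mathrm{Stab}_\sigma(h)\le w\Gamma^2,\qquad\mathrm{Stab}_{\sigma+b}(h)-\mathrm{Stab}_\sigma(h)\le\frac{b\,\Gamma^2}{\rho_0-\sigma}\le w^{p/2}\Gamma^2.$$
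Now (A.4) gives $\mathbb E|\hat Q(h)|^p\le2\Gamma^pw^{p/2}$. This implies (2.2), because $24e^2\le180$.

For (2.3), take $p=m\varepsilon^2/(1400N)$. If $p\ge2$, Markov's inequality bounds the probability by $2(180/1400)^{p/2}\le2e^{-p}$. If $p<2$, the right side of (2.3) exceeds one. ∎

**Proof of Proposition 2.2.** (a) Let $G=Q^{[4\lambda]}(f)\ge\alpha$. Fix $\eta\in(0,\varepsilon)$, and choose $S,x$ with $(4\lambda)^{-|S|}Q(f_{S\to x})\ge(1-\eta)G$. The nonrandom function
$$h=(\alpha/G)(4\lambda)^{-|S|}f_{S\to x}$$
takes values in $[0,1]$. It satisfies $Q(h)\ge(1-\eta)\alpha$ and, by (2.1), $Q^{[4\lambda]}(h)\le\alpha$. Also $\hat Q(h)\le\hat Q^{[4\lambda]}(f)$.

The event in (a) therefore implies $Q(h)-\hat Q(h)\ge(\varepsilon-\eta)\alpha$. Apply (2.3) with $N(4\lambda,\alpha)\le4N(\lambda,\alpha)$, and let $\eta\downarrow0$. The resulting bound is $8\exp\{-\log(16/\delta)\}=\delta/2$.

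(b) For $s=0$, (2.3) with $\gamma=\alpha$ bounds the failure probability by $8(\delta/16)^4$.

For $s\ge1$ and $h\in\mathcal H_s$, put $g=\lambda^{-s}h$, so that $Q^{[\lambda]}(g)\le\alpha$. Failure for $h$ implies
$$\hat Q(g)-Q(g)\ge(4^s/2-1)\alpha\ge e^{s-1}\alpha.$$
Take $p=m/\{1400N(\lambda,\alpha)\}\ge4\log(16L/\delta)$. By (2.2), $\mathbb E|\hat Q(g)-Q(g)|^p\le2(\alpha/e)^p$, so this failure has probability at most $2e^{-ps}$. The total failure probability is at most
$$8(\delta/16)^4+2\sum_{s\ge1}(Le^{-p})^s\le\delta/2.\qquad∎$$

**Proof of Theorem 2.2.** The claim is trivial if $\varepsilon_0>1/4$. Otherwise let $0,\dots,J$ be the indices used in Step 2. A balanced score is bounded, and rescaling it does not change $\hat\phi$, so we may assume $Q(\hat r)=1$.

Let $Z=\hat r(X)W$, where $X\sim Q$ is independent of $W$. The function $G(t)=Q(\phi_t)=\mathbb P(Z>t)$ is continuous and falls from $1$ to $0$. Since $\mathbb EZ=1$, it satisfies $G(t)\le1/t$. Because the score is balanced,
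$$(\phi_t)_{S\to x}\le\phi_{t/B^{|S|}}.\tag{A.7}$$

Put $\delta_i=2^{-i-1}\delta$. We have $N(\lambda_i,\alpha)\le2^iN(B,\alpha)$ and $\log(16/\delta_i)\le2^i\log(32/\delta)$. Hence (2.4) holds for $(\lambda_i,\varepsilon_i,\delta_i)$ with $L=1$.

*Type I error.* Choose $t_*$ with $G(t_*)=\alpha$. If $G(\hat C_i)>\alpha$, then $\hat C_i<t_*$, so $t_*$ satisfies the constraints in Step 2. By (A.7), $\hat Q^{[4\lambda_i]}(\phi_{t_*})\le(1-\varepsilon_i)\alpha$. By Proposition 2.2(a), this has probability at most $\delta_i/2$.

*Upper bound on the threshold.* Let $a_i=(1-2\varepsilon_i)\alpha\ge\alpha/2$, and choose $t_i$ with $G(t_i)=a_i$. Put $v_i=2^{1-i}/\alpha$ and $\tau_i=\max(t_i,v_i)$. Then $G(\tau_i)\le a_i$, and for $s\ge1$,
$$G(\tau_i/B^s)\le B^s/v_i=2^iB^s\alpha/2\le\lambda_i^sa_i.$$
Together with (A.7), this gives $Q^{[\lambda_i]}(\phi_{\tau_i/B^s})\le\lambda_i^sa_i$ for all $s\ge0$. Proposition 2.2(b), with $\mathcal H_s=\{\phi_{\tau_i/B^s}\}$, shows that $\hat C_i\le\tau_i$ except with probability $\delta_i/2$.

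Since $\sum_i\delta_i\le\delta$, with probability at least $1-\delta$ both (I) and $\hat C\le\tau:=\min_{i\le J}\tau_i$ hold.

*Type II error.* We claim that
$$\tau\{\alpha-G(\tau)\}\le16\varepsilon_0.\tag{A.8}$$
Let $i$ be the first index with $t_i\ge v_i$, and set $i=J+1$ if there is none.

If $i\ge1$, then $\tau\le\tau_{i-1}=v_{i-1}$. If $i=0$, then $\tau\le t_0\le1/a_0\le2/\alpha$. In both cases $\tau\le2^{2-i}/\alpha$.

If $i\le J$, then $\tau\le t_i$, so $\alpha-G(\tau)\le2\varepsilon_i\alpha$. If $i=J+1$, then $\alpha-G(\tau)\le\alpha\le4\varepsilon_i\alpha$. Multiplying the two bounds proves (A.8).

Next,
$$\mathbb E\{Z\phi^*(X)\}\le\mathbb E(Z-\tau)_++\tau\alpha=\mathbb E(Z1\{Z>\tau\})+\tau\{\alpha-G(\tau)\}.$$
When $\hat C\le\tau$, it follows that
$$\begin{aligned}
R_1(\hat\phi)-R_1(\phi^*)&\le\mathbb E\big[r(X)\{\phi^*(X)-1(Z>\tau)\}\big]\\
&\le16\varepsilon_0+\mathbb E|Z-r(X)|\\
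&\le16\varepsilon_0+1/m+\|\hat r-r\|_{L^1(Q)}.
\end{aligned}$$
Finally, $1/m\le\varepsilon_0$ and $17\sqrt{5600}\le1300$. ∎

**Proof of Theorem 2.3.** Let $t_*=\inf\{t:Q(\psi_t)\le\alpha\}$ and $f=1\{\hat r\ge t_*\}$, so that $Q(f)\ge\alpha$. If $R_0(\psi_{\hat C})>\alpha$, then $\hat C<t_*$. In that case some $t<t_*$ satisfies $\hat Q^{[4\lambda]}(\psi_t)\le(1-\varepsilon)\alpha$. Since $f\le\psi_t$, Proposition 2.2(a) bounds the probability of this by $\delta/2$.

Now let $t=C^{[\lambda]}_{(1-2\varepsilon)\alpha}(Q)$. Monotone convergence, applied to each pinning, gives $Q^{[\lambda]}(\psi_t)\le(1-2\varepsilon)\alpha$. Let $\mathcal H_s$ consist of the pinnings of $\psi_t$ on $s$ features at values in the sets $\mathcal Z_j$. It has at most $(dK)^s$ members, and by (2.1) they satisfy the hypothesis of Proposition 2.2(b).

By Assumption 2, every pinning of $\psi_t$ on $s$ features is dominated by a member of $\mathcal H_s$. Hence, with probability at least $1-\delta/2$, we have $\hat Q^{[4\lambda]}(\psi_t)\le(1-\varepsilon)\alpha$, and so $\hat C\le t$. ∎

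**Proof of Corollary 2.1.** We use the standard construction of the sample from stacks of independent variables. Take infinitely many independent copies of $\xi$, which give one stack for each row. Generate the observations one at a time, with features in topological order, always reading the first unused entry of the relevant stack. Each entry read is independent of those read before, so the observations are i.i.d. from $Q$.

If all lists have at least $m'$ entries, the procedure coincides with (2.5) applied to the first $m'$ copies of $\xi$. Otherwise its type I error is zero. Theorem 2.3 for these copies proves the first claim.

Under the additional hypothesis, each value of each $\xi_{j,u}$ has probability at least $1/\lambda$, so envelopes at price $\lambda$ equal means. Each list has binomial length with mean at least $2m'$. By Chernoff's bound, some list is too short with probability at most $d'e^{-m'/4}\le\delta$. Theorem 2.3 now gives the second claim. ∎

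**Proof of Theorem 3.1.** Under $Q$, let the $2k$ features be independent Bernoulli$(\pi)$, where $\pi=2/B\le1/8$. Write $|x|$ for the number of ones, and set
$$r(x)\propto B^{\min(|x|,k)},\qquad A=\{|x|\ge k\},\qquad\alpha=Q(A).$$
The ratio $r$ is $B$-balanced, and $\pi^k\le\alpha\le\binom{2k}k\pi^k$. Thus $\alpha$ lies in the stated range, and $N(B,\alpha)\le kB$.

On $A$, the ratio equals its maximum $P(A)/\alpha$, so $\phi^*=1_A$. For $1\le j\le k$,
$$\frac{P(|X|=j-1)}{P(|X|=j)}=\frac{j(1-\pi)}{B(2k-j+1)\pi}\le\frac12.$$
Hence $P(A^c)\le P(|X|=k)$, and $P(A)\ge1/2$.

Put $\eta=8\varepsilon/k\le1$. Define a product law $Q'$ by $dQ'/dQ=\ell(|x|)$, where
$$\ell(j)=e^{\eta j}\{1+\pi(e^\eta-1)\}^{-2k}.$$
Using $e^\eta-1\le2\eta$ and $e^\eta-1-\eta\le\eta^2$, we obtain
$$\log\ell(k)\ge\eta k(1-4\pi)\ge4\varepsilon,\qquad\mathrm{KL}(Q\|Q')\le2k\pi\eta^2=\frac{256\varepsilon^2}{kB}.$$

Since $1\le e^\eta\le B$, the ratio $r/\ell$ is largest at $|x|=k$. Every $\phi$ with $Q'(\phi)\le\alpha$ therefore satisfies
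$$P(\phi)=Q'(\phi\,r/\ell)\le P(A)e^{-4\varepsilon}.$$
Its excess type II error relative to $1_A$ is at least $(1-e^{-4\varepsilon})/2>\varepsilon$.

Let $\mathcal E$ be the event that the output has excess at most $\varepsilon$ relative to $1_A$. By validity, $\mathbb P_{Q'}(\mathcal E)\le\delta$, and by assumption, $\mathbb P_Q(\mathcal E^c)\le\delta$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Theorem 2.2) states that the sum of these two probabilities is at least $\frac12\exp\{-m\,\mathrm{KL}(Q\|Q')\}$. Rearranging gives the claim. ∎

**Proof of Theorem 3.2.** Fix $t<C_a^{[\lambda]}(Q)$. There are $S$ and $x$ with $\lambda^{-|S|}Q((\psi_t)_{S\to x})>a$, and this forces $|S|\le k_0$. Form a product law $Q'$ by replacing $Q_j$ with $(1-1/\lambda)Q_j+\delta_{x_j}/\lambda$ for each $j\in S$.

Then $Q'(\psi_t)>a$, so validity gives $\mathbb P_{Q'}(\tilde C\le t)\le\delta$. Also $Q'\ge(1-1/\lambda)^{|S|}Q$ as measures, and $|S|m_0\le\lambda$. Hence
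$$\mathbb P_Q(\tilde C\le t)\le(1-1/\lambda)^{-\lambda}\delta\le4\delta.$$
Letting $t\uparrow C_a^{[\lambda]}(Q)$ proves the first claim.

For the second claim, $N(\lambda,\alpha)\le\lambda k_0=m_0k_0^2$, so Theorem 2.3 applies. A union bound gives $\hat C\le C_a^{[\lambda]}(Q)\le\tilde C$ with probability at least $1-5\delta$. ∎
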